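# Un-pruning RoPE: What a channel-wise mask is worth in head dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

WavePrune switches off each channel of Rotary Position Embedding (RoPE) after one rotation period. Unlike RoPE, it needs a mask inside the query–key product. We ask how wide a head must be to produce the same logits without that mask. We allow nonlinear and random encodings whose magnitude grows subexponentially with position, and require root-mean-square error $\varepsilon$ at all lengths, for a Gaussian query and every unit key. As $\varepsilon\to0$, the smallest head dimension is $(2+o(1))\,\varepsilon^{-2}\sum_c G_{w_c}^2$, where $w_c$ is the window of channel $c$ and $G_w\sim(\ln w)/\pi$ is Landau's constant. RoPE with random frequencies attains this bound, and an analogous law holds for every finitely supported window. We also treat the standard schedule at context length $n$, with base $n\le\theta\le n^{O(1)}$, head dimension $\ln n\le d\le n^{o(1)}$ and fixed $\varepsilon\le1/4$. There the head must widen by a factor $\Theta(\varepsilon^{-2}\log^2 n)$, with or without randomness and with no restriction on magnitude.

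## 1 Introduction

RoPE (Su et al., 2024) has two convenient properties. Its logits depend on positions only through the lag between them. They are also plain dot products, so each key is encoded once and any attention kernel can use it. WavePrune (Du et al., 2026) keeps the first property and gives up the second.

Concretely, view channel $c$ of a query and of a key as complex numbers $q_c,k_c$. At lag $\delta=i-j\ge0$, consider the logit
$$L_{ij}(q,k)=\sum_{c}g_c(\delta)\,\mathrm{Re}\big(q_c\overline{k_c}\,e^{\mathrm{i}f_c\delta}\big).\tag{1}$$
RoPE has $g_c\equiv1$, while WavePrune has $g_c(\delta)=\mathbf 1_{\delta\le 2\pi/f_c}$. Du et al. show that this window suppresses the "ghost" sub-diagonals caused by repeated rotations. Evaluating it efficiently takes a custom kernel, which approximates (1) by letting eight channels share a threshold. A natural improvement would be to fold the window into the encoding. *Can a better positional encoding make the mask unnecessary?*

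There is evidence on both sides. Random features approximate per-channel position kernels by plain dot products (Liutkus et al., 2021). Causal attention also leaves half of the logit matrix unconstrained, which a clever encoding might exploit. On the other hand, models come to depend on the mask. In Du et al.'s GPT2-medium experiment, adding it after training leaves the in-distribution loss at 3.03, but removing it from a model trained with it raises the loss from 3.02 to 3.62.

We show that, for the logits of a single head, **the mask can be replaced only by a much wider head**, and we determine how much wider.

**Our Contributions.** Errors below are root-mean-square errors, for a Gaussian query and the worst unit key.

- We find the optimal width, including its leading constant, as the error $\varepsilon$ tends to zero (Theorem 1). The result covers all finitely supported windows and all encodings of subexponential magnitude that are accurate at every length. Encodings may be nonlinear and random, and may use additive biases.
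- The main step is a non-asymptotic lower bound that uses only causal entries (Theorem 2). Unless its magnitude is exponentially large, an encoding that imitates a window at short lags must leave ghosts at long lags.
- For the standard schedule, with $n\le\theta\le n^{O(1)}$, $\ln n\le d\le n^{o(1)}$ and fixed $\varepsilon\le 1/4$, the width is $\Theta(d\,\varepsilon^{-2}\log^2n)$ (Theorem 4). This order needs no assumption on magnitude and is attained deterministically. It persists if any fixed fraction, less than one, of the masks is still allowed.

## 2 Preliminaries

**Windowed RoPE.** A head has dimension $d=2m$ and real frequencies $f_0,\dots,f_{m-1}$. Let $R_i$ be the orthogonal matrix that rotates channel $c$ by the angle $if_c$. A *window* is a nonzero, finitely supported function $g_c:\{0,1,\dots\}\to\mathbb R$. For a real coordinate $a$, we write $g_a$ for the window of its channel, and likewise for other per-channel quantities. Then (1) reads
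$$L_{ij}(q,k)=\sum_{a=1}^d g_a(i-j)\,(R_iq)_a\,(R_jk)_a .$$
A *hard window* is $g_c(\delta)=\mathbf 1_{\delta\le w_c}$ for an integer $w_c\ge0$. WavePrune uses $w_c=\lfloor2\pi/f_c\rfloor$, and the *standard schedule* is $f_c=\theta^{-c/m}$.

**Mask-free encodings.** An *encoding of width $D$* computes
$$\widetilde L_{ij}(q,k)=\langle\varphi_i(q),\psi_j(k)\rangle+b_{ij}(q)+b'_{ij}(k),\tag{2}$$
where $\varphi_i,\psi_j:\mathbb R^d\to\mathbb R^D$ and $b_{ij},b'_{ij}:\mathbb R^d\to\mathbb R$ are arbitrary measurable maps. The maps may be drawn jointly at random, independently of the inputs. This class includes RoPE with any frequencies, absolute embeddings, xPos (Sun et al., 2023), and additive biases such as ALiBi (Press et al., 2022).

**Error and magnitude.** Let $q\sim\mathcal N(0,I_d)$. For $j\le i$, define
$$\mathrm{err}(i,j)=\sup_{\|k\|=1}\Big(\mathbb E\big[(\widetilde L_{ij}(q,k)-L_{ij}(q,k))^2\big]\Big)^{1/2},$$
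where the expectation is over $q$ and the encoding. The unit key absorbs the usual factor $1/\sqrt d$, so an unpruned logit has variance one. An encoding is *$\varepsilon$-accurate at length $n$* if $\mathrm{err}(i,j)\le\varepsilon$ whenever $1\le j\le i\le n$. Nothing is required for $j>i$.

The *magnitude* $K_n$ is the least $K\ge1$ with $\mathbb E\|\varphi_i(q)\|^2\le K$ and $\mathbb E\|\psi_j(k)\|^2\le K$ for all $i,j\le n$ and all unit $k$. We assume it is finite for each $n$.

## 3 The Price of a Mask

### 3.1 Window Norm: An Exact Law

Call a finitely supported $h:\{0,1,\dots\}\to\mathbb R$ a *test sequence* if $|\sum_\delta h(\delta)e^{\mathrm i\xi\delta}|\le1$ for every real $\xi$. The *window norm* of $g$ is
$$\|g\|=\sup_h\,\langle g,h\rangle,\qquad \langle g,h\rangle=\sum_{\delta\ge0}g(\delta)h(\delta),$$
where $h$ ranges over test sequences.

For a hard window this norm is classical. Landau (1913) proved that, over power series $\sum_s a_sz^s$ bounded by one on the unit disc, the maximum of $|a_0+\dots+a_w|$ is
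$$G_w=\sum_{s=0}^{w}\binom{2s}{s}^216^{-s}=\frac{\ln(w+1)}{\pi}+O(1).$$

**Theorem 1 (Optimal Width).** *Fix the frequencies and windows. Let $D(\varepsilon)$ be the least width of a possibly random encoding that is $\varepsilon$-accurate at every length and has $\ln K_n=o(n)$. Then*
$$\lim_{\varepsilon\to0}\varepsilon^2D(\varepsilon)=2\sum_c\|g_c\|^2 .$$
*For hard windows, and in particular for WavePrune, the limit is $2\sum_cG_{w_c}^2$.*

Thus a periodic channel costs two dimensions at any accuracy, while a channel that switches off costs order $\varepsilon^{-2}$. The costs add, so channels gain nothing to leading order by sharing dimensions. For Qwen3's parameters ($d=128$, $\theta=10^6$), the limit is about $16d$.

**Switching off versus switching off abruptly.** Every window satisfies $\|g\|\ge\max_\delta|g(\delta)|$. The ramp $(1-\delta/(w+1))_+$ has norm exactly one (Appendix B). The factor $\varepsilon^{-2}$ is therefore the price of ending the rotation, and $G_w^2$ is the further price of a sharp edge.

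**The growth condition is sharp.** For every fixed $\kappa>0$, allowing $\ln K_n\le\kappa n+O_\varepsilon(1)$ lowers the width for fixed windows to $O(\log(1/\varepsilon))$ (Appendix C).

### 3.2 Analysis: Ghosts Without Rotations

Du et al. derive ghost sub-diagonals from the recurrence of rotations. The next theorem finds ghosts, in a mean-square sense, using only the dot-product form (2). It separates the error $\varepsilon$ near the window from the error $\zeta$ far beyond it.

**Theorem 2 (Ghost Lower Bound).** *Let $\varepsilon\ge0$, let $\zeta,\beta\in(0,1]$, and let $W\ge1$ be an integer. Let $\mathcal C$ be a set of channels. For $c\in\mathcal C$, suppose that $g_c$ and a test sequence $h_c$ are supported in $[0,W]$, and that $\varepsilon\|h_c\|_1\le\frac12\langle g_c,h_c\rangle$. Put*
$$\gamma_c=\langle g_c,h_c\rangle-\varepsilon\|h_c\|_1,\qquad\Gamma^2=2\sum_{c\in\mathcal C}\gamma_c^2 .$$
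*Suppose that, up to length $n$, an encoding of width $D$ has error at most $\varepsilon$ at lags $0,\dots,W$ and at most $\zeta$ at larger lags. If*
$$n\ge24\,W\beta^{-3}\big(1+\Gamma^2/\zeta^2\big)\ln(eK_n/\zeta),\tag{3}$$
*then $D\,\zeta^2\ge(1+\beta)^{-3}\,\Gamma^2$.*

When $\mathcal C$ contains every channel, the target logit vanishes beyond lag $W$. In that case $\zeta$ bounds the ghosts themselves.

**Why ghosts are unavoidable.** To reproduce a window, queries must overlap with recent keys. To avoid ghosts, they must be nearly orthogonal to older keys. If the width is too small, each new block of keys must then extend well outside the ellipsoid occupied by the old ones. The volume of that ellipsoid grows exponentially, which contradicts (3). Appendix A gives the proof.

### 3.3 Construction: Splitting Each Channel

The matching upper bound uses random Fourier features (Rahimi and Recht, 2007). Each channel is replaced by several channels with randomly shifted frequencies.

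**Theorem 3 (Mask-Free Constructions).** *Let $0<\varepsilon\le1$.*

*(a) For any windows, some RoPE head with random frequencies and projections, bounded magnitude and width $2\sum_c\lceil\|g_c\|^2/\varepsilon^2\rceil$ is $\varepsilon$-accurate at every length.*

*(b) For any hard windows and $n\ge3$, some deterministic linear encoding of width $O((d+\ln n)\,\varepsilon^{-2}\ln^2n)$ satisfies $|\widetilde L_{ij}-L_{ij}|\le\varepsilon\|q\|\|k\|$ for all $q,k$ and all $j\le i\le n$. In particular, it is $\varepsilon$-accurate at length $n$.*

The proof is in Appendix B. Part (b) holds for all thresholds. It therefore also limits what head-specific thresholds, which Du et al. suggest as future work, can save in width over a mask-free head.

## 4 WavePrune at Finite Context Length

We now fix the error and let the context grow. Throughout this section, the target is WavePrune with the standard schedule, $\varepsilon\in(0,1/4]$ is fixed, and
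$$n\to\infty,\qquad n\le\theta\le n^{O(1)},\qquad\ln n\le d\le n^{o(1)}.\tag{4}$$
Let $m_n$ count the channels that are actually pruned, meaning $w_c<n-1$. Put
$$\Psi=\frac{2m_n\ln^2n}{\pi^2\varepsilon^2}=\Theta\big(d\,\varepsilon^{-2}\log^2n\big).$$

**Encodings with a few masks.** An *$r$-mask encoding* has the form (2), except that each coordinate of the inner product may be switched off beyond one of $r$ fixed lag thresholds. At length $n$, WavePrune itself is an exact $m_n$-mask encoding of width $d$.

**Theorem 4 (Standard Schedule).** *Under (4), the following hold for encodings that are $\varepsilon$-accurate at length $n$.*

*(a) A random RoPE head achieves width $(\frac13+o(1))\Psi$, and a deterministic encoding achieves width $O(\Psi)$.*

*(b) Every encoding with $\ln K_n\le n^{o(1)}$ has width at least $(\frac13-o(1))(1-2\varepsilon)^2\,\Psi$.*

*(c) Fix $s\in(0,1]$. Every $r$-mask encoding with $r\le(1-s)m_n$, whatever its magnitude, has width at least $(\frac{4}{27}s^3-o(1))(1-2\varepsilon)^2\,\Psi$.*

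The proof is in Appendix D. Taking $s=1$ in (c) shows that unlimited magnitude saves at most a constant factor in this regime.

**Group-wise approximation.** FlashWavePrune, the kernel of Du et al., has one threshold per eight channels. By (c), a head with that many thresholds still needs width $\Omega(\Psi)$ to match the logits of exact WavePrune, wherever the thresholds are placed. This concerns logits, and is consistent with their finding that grouping has little effect on benchmark scores.

## 5 Related Work

**Channel-wise windows.** WavePrune (Du et al., 2026) and the concurrent ATFlash, discussed there, truncate RoPE channels at multiples of their wavelengths. Du et al. prove that, for constant queries and keys, RoPE's largest logit approximately recurs. Theorem 2 measures ghosts in mean square instead. It applies to non-rotary encodings and quantifies the effect of width.

**Position kernels as dot products.** Liutkus et al. (2021) realize per-channel position kernels through random encodings. Choromanski et al. (2024) bound the variance of Fourier sampling for relative biases. Theorem 3 applies these ideas, with the spectral measure in part (a) optimized over the unused negative lags. Our main contribution is the converse. Known obstructions for position kernels include those of Luo et al. (2021) and Lian (2026), which concern exact representation. A recent preprint (arXiv:2612.18631) bounds the error of unbiased random features through the nuclear norm of a kernel matrix. Theorem 2 permits bias and constrains only causal entries.

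**Approximate rank.** The $\varepsilon^{-2}$ dependence is familiar from perturbed identity matrices (Alon, 2009); see arXiv:2612.14876 for triangular variants. At constant error, the approximate rank of the $N\times N$ triangular matrix of ones is $\Omega(\log^2N)$ and $O(\log^3N)$ (Alon et al., 2013; Kashin et al., 2018). The proof of Theorem 4(c) adapts the trace-norm method for such lower bounds to many channels. Our bounds meet because the head dimension absorbs the extra logarithm, so they do not settle that scalar problem.

**Tools.** The sum $G_w$ also governs Toeplitz factorizations in private counting (Dvijotham et al., 2024). Related duality arguments determine the discrepancy of greater-than (Srinivasan and Yehudayoff, 2023). Our volume argument uses the elliptical potential from linear bandits (Abbasi-Yadkori et al., 2011), in a discounted form similar to that of Russac et al. (2019).

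## 6 Conclusion and Future Work

Although WavePrune deletes terms from the RoPE logit, it produces logits that are expensive for a plain dot product to imitate. Among encodings of subexponential magnitude that work at all lengths, RoPE with random frequencies is the cheapest imitation, to leading order as the error vanishes. Three limitations remain.

- **Single-head logits.** We do not bound task loss, or networks that combine several heads and layers. The logarithmic factor also relies on accuracy at lags near each window's edge.
- **Remaining constants.** The sharp constant is attained by random encodings. For deterministic encodings, and for unlimited magnitude, Theorem 4 determines only the order.
- **Soft windows.** A ramp is cheaper to imitate than a hard window by a factor $G_w^2$. We have not tested whether it retains WavePrune's empirical gains.

## A Proof of Theorem 2

**Proof sketch.** We first replace the encoding by vectors whose inner products approximate the windows. We then cut the sequence into blocks and maintain a discounted covariance of past keys. Small ghosts make the current queries short in the metric of this covariance. The test sequences then force the current keys to be long in the dual metric. A determinant calculation shows that their squared length, suitably truncated, averages at most about $D$.

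### A.1 Step 1: Reduction to Vectors

**Lemma 1.** *There are random vectors $u_{i,a},v_{j,b}\in\mathbb R^D$ such that, for $j\le i\le n$,*
$$\langle u_{i,a},v_{j,b}\rangle=\mathbf 1_{a=b}\,g_b(i-j)+e_{ij}(a,b),\qquad\mathbb E\sum_ae_{ij}(a,b)^2\le\mathrm{err}(i,j)^2 .$$
*Moreover, $\mathbb E\sum_a\|u_{i,a}\|^2\le K_n$ and $\mathbb E\|v_{j,b}\|^2\le K_n$.*

**Proof.** Let $z=R_iq$, which is standard Gaussian. Let $k$ be the unit vector for which $R_jk$ is the $b$-th basis vector. For each realization of the encoding, define
$$u_{i,a}=\mathbb E_q[z_a\varphi_i(q)],\qquad v_{j,b}=\tfrac12\big(\psi_j(k)-\psi_j(-k)\big).$$
Let $F(q)$ be half the difference between the values of $\widetilde L_{ij}-L_{ij}$ at $(q,k)$ and at $(q,-k)$. By convexity, $\mathbb EF^2\le\mathrm{err}(i,j)^2$. The bias $b_{ij}(q)$ cancels, leaving
$$F(q)=\langle\varphi_i(q),v_{j,b}\rangle-g_b(i-j)z_b+(\text{a term independent of }q).$$
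Hence $e_{ij}(a,b)=\mathbb E_q[z_aF]$. The $z_a$ are orthonormal, so Bessel's inequality gives the error bound. Applied to each coordinate of $\varphi_i$, it gives the bound on $u$. The bound on $v$ follows from convexity. ∎

### A.2 Step 2: Queries Are Short

We may assume $\Gamma>0$. From now on, $a$ and $b$ range over the real coordinates of the channels in $\mathcal C$. Put $\lambda_a=\gamma_a/\Gamma\ge0$, so that $\sum_a\lambda_a^2=1$. Write $K=K_n$ and set
$$B=\lceil W/\beta\rceil,\qquad P=B+W,\qquad T=\lfloor n/P\rfloor,$$
$$Y=(1+\beta)\zeta^2,\qquad X=4\Gamma^2/Y,\qquad\eta=\beta/X,\qquad\tau=\zeta^2/K.$$
Then $P\le(1+\beta)B$ and $P\le3W/\beta$. By (3), $T\ge8\beta^{-2}\Gamma^2\zeta^{-2}\ln(K/\zeta)$. Since $\eta\ge\beta\zeta^2/(4\Gamma^2)$, this gives
$$\beta\eta T\ge2\ln(K/\zeta)=\ln(K/\tau).\tag{5}$$

For $1\le t\le T$, let $I_t=\{(t-1)P+1,\dots,tP\}$, and let $J_t$ consist of its first $B$ positions. Define
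$$U_t=\frac1B\sum_{i\in I_t}\sum_au_{i,a}u_{i,a}^\top,\qquad V_t=\frac1B\sum_{j\in J_t}\sum_b\lambda_b^2\,v_{j,b}v_{j,b}^\top .$$
Lemma 1 gives $\mathbb E\operatorname{tr}U_t\le(1+\beta)K$ and $\mathbb E\operatorname{tr}V_t\le K$. If $t'<t$, every lag from $J_{t'}$ to $I_t$ exceeds $W$, so the windows vanish there. Therefore
$$\mathbb E\operatorname{tr}(U_tV_{t'})=\frac1{B^2}\sum_{i\in I_t,\,j\in J_{t'}}\sum_b\lambda_b^2\;\mathbb E\sum_ae_{ij}(a,b)^2\le\frac PB\,\zeta^2\le Y .$$

Now define positive definite matrices by
$$\Lambda_1=\tau I,\qquad\Lambda_{t+1}=\frac{\Lambda_t+\eta V_t}{1+\eta},$$
and put $y_t=\operatorname{tr}(U_t\Lambda_t)$ and $x_t=\operatorname{tr}(V_t\Lambda_t^{-1})$. The matrix $\Lambda_t$ is a convex combination of $\tau I,V_1,\dots,V_{t-1}$ with deterministic weights. Since also $\tau\,\mathbb E\operatorname{tr}U_t\le Y$, we obtain
$$\mathbb Ey_t\le Y.\tag{6}$$

### A.3 Step 3: Keys Are Long

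Correlate block $t$ with the test sequences:
$$S_t=\frac1B\sum_a\lambda_a\sum_{j\in J_t}\sum_{\delta=0}^Wh_a(\delta)\,\langle u_{j+\delta,a},v_{j,a}\rangle .$$
Every index $j+\delta$ lies in $I_t$. Let $A=\sum_a\lambda_a\langle g_a,h_a\rangle$. The hypothesis gives $\langle g_a,h_a\rangle\le2\gamma_a$, so $A\le2\Gamma$. By Lemma 1,
$$\mathbb E|S_t-A|\le\varepsilon\sum_a\lambda_a\|h_a\|_1=A-\Gamma.\tag{7}$$

By Parseval's identity, convolution with a test sequence has norm at most one on square-summable vector sequences. Apply this to $(\Lambda_t^{1/2}u_{i,a})_{i\in I_t}$ and $(\lambda_a\Lambda_t^{-1/2}v_{j,a})_{j\in J_t}$, and then use Cauchy–Schwarz over $a$. This yields
$$S_t\le\sqrt{y_tx_t}\le\frac{\Gamma}{2Y}\,y_t+\frac{Y}{2\Gamma}\,x_t .$$

Let $\bar x_t=\min(x_t,X)$. We claim that
$$A-|S_t-A|\le\frac{\Gamma}{2Y}\,y_t+\frac{Y}{2\Gamma}\,\bar x_t .$$
If $x_t\le X$, this holds because the left side is at most $S_t$. Otherwise, it holds because the right side is at least $2\Gamma\ge A$. Taking expectations and using (6) and (7) gives $\Gamma\le\frac\Gamma2+\frac Y{2\Gamma}\mathbb E\bar x_t$. That is,
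$$\mathbb E\bar x_t\ge\Gamma^2/Y.\tag{8}$$

### A.4 Step 4: Counting Volume

A positive semidefinite matrix $M$ satisfies $\det(I+M)\ge1+\operatorname{tr}M$. Also $\eta\bar x_t\le\beta$, and $\ln(1+x)\ge x/(1+x)$ for $x\ge0$. Hence
$$\ln\det\Lambda_{t+1}-\ln\det\Lambda_t\ge\ln(1+\eta x_t)-D\ln(1+\eta)\ge\frac{\eta\bar x_t}{1+\beta}-\eta D .$$
On the other hand, $\ln\det\Lambda_1=D\ln\tau$. The AM–GM and Jensen inequalities give
$$\mathbb E\ln\det\Lambda_{T+1}\le D\ln\big(\mathbb E\operatorname{tr}\Lambda_{T+1}/D\big)\le D\ln K .$$
Sum the increments over $t$, take expectations and divide by $\eta T$. By (8) and (5),
$$\frac{\Gamma^2}{(1+\beta)Y}\le D+\frac{D\ln(K/\tau)}{\eta T}\le(1+\beta)D .$$
Substituting $Y=(1+\beta)\zeta^2$ completes the proof. ∎

## B Proof of Theorem 3

**Lemma 2.** *The norm $\|g\|$ is the minimum total variation of a complex measure $\mu$ on the circle with $\int e^{\mathrm i\xi\delta}\,d\mu(\xi)=g(\delta)$ for all $\delta\ge0$. A hard window with threshold $w$ has norm $G_w$.*

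**Proof.** Any such $\mu$ satisfies $\langle g,h\rangle\le\|\mu\|$ for every test sequence $h$.

Conversely, consider the functional $p\mapsto\sum_\delta g(\delta)p_\delta$ on complex polynomials, with the supremum norm on the circle. Multiply $p$ by a unit scalar so that its value is nonnegative. Replacing $p(z)$ by $\frac12(p(z)+\overline{p(\bar z)})$ then makes the coefficients real, keeps the value, and does not increase the norm. So the functional has norm $\|g\|$. The Hahn–Banach and Riesz theorems represent it by a measure of that total variation.

Fejér means of a bounded power series obey the same bound and converge coefficientwise. For a hard window, the norm of the functional is therefore Landau's maximum $G_w$. ∎

For the ramp, the Fejér kernel is a probability measure satisfying the conditions of Lemma 2. Its norm is thus at most one, and its value at $\delta=0$ gives equality.

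**Part (a).** Write the optimal measure for $g_c$ as $\|g_c\|\,\sigma_c(\xi)\,d\nu_c(\xi)$, where $\nu_c$ is a probability measure and $|\sigma_c|=1$. Let $r_c=\lceil\|g_c\|^2/\varepsilon^2\rceil$, and draw $\xi_1,\dots,\xi_{r_c}$ independently from $\nu_c$. Replace channel $c$ by $r_c$ unmasked channels. The $t$-th has frequency $f_c+\xi_t$, query $\|g_c\|\sigma_c(\xi_t)q_c/\sqrt{r_c}$, and key $k_c/\sqrt{r_c}$.

The resulting logit is (1) with $g_c$ replaced, inside the real part, by
$$\tilde g_c(\delta)=\frac{\|g_c\|}{r_c}\sum_t\sigma_c(\xi_t)e^{\mathrm i\xi_t\delta}.$$
This has mean $g_c(\delta)$ and variance at most $\|g_c\|^2/r_c\le\varepsilon^2$. For a unit key, the mean-square logit error is $\sum_c|k_c|^2\,\mathbb E|\tilde g_c(\delta)-g_c(\delta)|^2\le\varepsilon^2$. The magnitude does not depend on $n$.

**Part (b).** For $0\le\delta<n$, expand $g_c(\delta)=\sum_l\hat g_c(l)e^{2\pi\mathrm il\delta/n}$ over the integers $l\in(-n/2,n/2]$. We have $|\hat g_c(0)|\le1$, and summing a geometric series gives $|\hat g_c(l)|\le1/(2|l|)$ for $l\ne0$. Hence $|\hat g_c(l)|\le\gamma\,p(l)$ for all $c$, with a single positive probability distribution $p$ and $1\le\gamma\le2+\ln n$.

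For $t=1,\dots,r$, independently draw $l_t\sim p$ and uniform signs $z_t\in\{\pm1\}^m$. Write $q'=R_iq$ and $k'=R_jk$, viewed in $\mathbb C^m$. Encode them in $\mathbb C^r\cong\mathbb R^{2r}$ by
$$\varphi_i(q)_t=\frac{e^{2\pi\mathrm il_ti/n}}{\sqrt r}\sum_cz_{tc}\frac{\hat g_c(l_t)}{p(l_t)}q'_c,\qquad\psi_j(k)_t=\frac{e^{2\pi\mathrm il_tj/n}}{\sqrt r}\sum_cz_{tc}k'_c .$$
Their real inner product is a bilinear form in $(q',k')$ that depends only on the lag. It is an average of $r$ independent terms with mean $L_{ij}$.

For unit $q',k'$, each term is bounded by a product of two sub-Gaussian variables with norms $O(\gamma)$ and $O(1)$. Its sub-exponential norm is therefore $O(\gamma)$. By Bernstein's inequality (Vershynin, 2018, Section 2.8), the error exceeds $\varepsilon/2$ with probability at most $2\exp(-c_0r\varepsilon^2/\gamma^2)$, for an absolute constant $c_0>0$.

The unit sphere of $\mathbb R^d$ has a $1/4$-net of size at most $9^d$, and the norm of a bilinear form is at most twice its largest absolute value on pairs from the net. A union bound over $9^{2d}$ pairs and $n$ lags shows that some realization with $r=O(\gamma^2(d+\ln n)/\varepsilon^2)$ has error norm at most $\varepsilon$ at every lag. ∎

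## C Proof of Theorem 1

Theorem 3(a) gives $D(\varepsilon)\le2\varepsilon^{-2}\sum_c\|g_c\|^2+d$.

For the converse, fix $\beta\in(0,1)$ and choose test sequences with $\langle g_c,h_c\rangle\ge(1-\beta)\|g_c\|$. Choose $W$ so that $[0,W]$ contains all the supports. For small $\varepsilon$, the hypothesis on $\varepsilon\|h_c\|_1$ in Theorem 2 holds. Take $\zeta=\varepsilon$. Since $\ln K_n=o(n)$, condition (3) holds for large $n$. Therefore
$$\liminf_{\varepsilon\to0}\varepsilon^2D(\varepsilon)\ge\frac{(1-\beta)^2}{(1+\beta)^3}\cdot2\sum_c\|g_c\|^2 .$$
Let $\beta\to0$. Lemma 2 gives the value for hard windows. ∎

**Remark (Exponential growth).** Let $\rho=e^{-\kappa/2}$. Choose the least $N>W$ with $\rho^N\max_{c,\delta}|g_c(\delta)|\le\varepsilon$. Extend $\rho^{-\delta}g_c(\delta)$ from $\{0,\dots,N-1\}$ to an $N$-periodic function $p_c$, which is a sum of $N$ complex exponentials. Then $\rho^\delta p_c(\delta)$ equals $g_c(\delta)$ for $\delta<N$, and has absolute value at most $\varepsilon$ afterwards. As in xPos, the factor $\rho^\delta$ is obtained by scaling queries by $\rho^i$ and keys by $\rho^{-j}$. The width is $2mN=O(\log(1/\varepsilon))$, and $\ln K_n\le\kappa n+O_\varepsilon(1)$.

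## D Proof of Theorem 4

We have $\ln w_c=(c/m)\ln\theta+O(1)$. Under (4), it follows that $m_n=\Theta(m)$, and that the ratios $\ln w_c/\ln n$ of the pruned channels become uniformly distributed on $[0,1]$. Write $H_N=\sum_{l=1}^N1/l$.

### D.1 Parts (a) and (b)

For (a), apply Theorem 3(a) to the pruned channels and leave the others unchanged. The width is at most
$$d+2\varepsilon^{-2}\sum_{w_c<n-1}G_{w_c}^2=\Big(\int_0^1x^2\,dx+o(1)\Big)\Psi .$$
The deterministic claim is Theorem 3(b), since $d\ge\ln n$.

For (b), given a hard window $g$ with threshold $w\ge1$, define
$$h(w-l)=-h(w+l)=\frac1{\pi l}\Big(1-\frac l{w+1}\Big),\qquad1\le l\le w,$$
with $h=0$ elsewhere. Its Fourier transform has modulus
$$\frac2\pi\,\bigg|\sum_{l=1}^w\Big(1-\frac l{w+1}\Big)\frac{\sin l\xi}l\bigg| .$$
The sum is a Fejér mean of the sawtooth $(\pi-\xi)/2$ on $(0,2\pi)$, so it is bounded by $\pi/2$. Thus $h$ is a test sequence supported in $[0,2w]$, and
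$$\langle g,h\rangle=\frac{H_{w+1}-1}\pi,\qquad\|h\|_1=2\langle g,h\rangle .$$

Fix $\beta\in(0,1)$. Apply Theorem 2 with these test sequences to the channels with $w_c\le n^{1-\beta}$, taking $W=2\lfloor n^{1-\beta}\rfloor$ and $\zeta=\varepsilon$. Its hypothesis on $\varepsilon\|h_c\|_1$ holds because $\varepsilon\le1/4$. Condition (3) holds for large $n$ because its right side is at most $n^{1-\beta+o(1)}$. We obtain
$$D\ge\Big(\frac{(1-\beta)^3}{3(1+\beta)^3}-o(1)\Big)(1-2\varepsilon)^2\,\Psi .$$
Letting $\beta\to0$ proves (b).

### D.2 Part (c)

**Lemma 3.** *Suppose an $r$-mask encoding of width $D$ is $\varepsilon$-accurate at length $n$ for hard windows. Let $N\ge2$. Let $\mathcal C$ be a nonempty set of channels such that each $w_c$ lies in $[N-1,n-N]$ and is at distance at least $N$ from all $r$ thresholds. Put $d'=2|\mathcal C|$ and $\ell=\lceil D/d'\rceil$. Then*
$$\frac{(1-2\varepsilon)(H_N-1)}\pi\le\varepsilon\sqrt\ell+2(1+\ln\ell).$$

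**Proof.** The proof of Lemma 1 still applies, with the mask at lag $i-j$ applied to $v_{j,b}$.

For $1\le x,y\le N$ and coordinates $a,b$ in $\mathcal C$, pair the query position $i=n-N+x$ with the key position $j=n-N+y-w_b\ge1$. The lag is $w_b+x-y\ge0$. It differs from $w_b$ by less than $N$, so the encoding's mask at this lag depends only on $b$. We may therefore absorb the mask into $v_{j,b}$.

The matrix $Z$ with entry $\langle u_{i,a},v_{j,b}\rangle$ in row $(a,x)$ and column $(b,y)$ then has rank at most $D$. Moreover,
$$Z=I_{d'}\otimes\Delta+E,\qquad\Delta_{xy}=\mathbf 1_{x\le y},\qquad\mathbb E\|E\|_F^2\le d'N^2\varepsilon^2,$$
and each entry of $E$ has expected absolute value at most $\varepsilon$.

We bound the nuclear norm $\|Z\|_*$ in two ways. Let $Q_{xy}=1/(y-x)$ for $x\ne y$, with $Q_{xx}=0$. Hilbert's inequality states that $\|Q\|_{\mathrm{op}}\le\pi$. We have $\langle\Delta,Q\rangle=N(H_N-1)$, and the absolute values of the entries of $Q$ sum to twice this. Hence
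$$\pi\,\mathbb E\|Z\|_*\ge\mathbb E\langle Z,I_{d'}\otimes Q\rangle\ge d'N(1-2\varepsilon)(H_N-1).$$

For the upper bound, split the indices of $\Delta$ into $t\le N$ nearly equal intervals. The part above the diagonal blocks has rank at most $t-1$. The remainder has operator norm at most $\lceil N/t\rceil\le2N/t$. Thus the $t$-th singular value of $\Delta$ is at most $2N/t$.

The sum of the $D$ largest singular values is a norm, and on $Z$ it equals $\|Z\|_*$. The triangle inequality and Cauchy–Schwarz give
$$\mathbb E\|Z\|_*\le2d'NH_\ell+\sqrt D\;\mathbb E\|E\|_F\le d'N\big(2(1+\ln\ell)+\varepsilon\sqrt\ell\big).$$
Comparing the two bounds proves the lemma. ∎

To prove (c), let $\alpha=2s/3$ and $N=\lfloor n^\alpha/m\rfloor=n^{\alpha-o(1)}$. There are $(1-\alpha-o(1))m_n$ channels with $n^\alpha\le w_c\le n/2$. For large $n$, consecutive windows in this range differ by at least $n^\alpha(\ln\theta)/m-1\ge2N$. Each of the $r$ thresholds therefore excludes at most one of these channels from Lemma 3. This leaves $|\mathcal C|\ge(s/3-o(1))m_n$.

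Either $\ell\ge\ln^3n$, or the term $\ln\ell$ in Lemma 3 is $o(\ln n)$. In both cases,
$$\ell\ge(1-o(1))\,\frac{(1-2\varepsilon)^2\alpha^2\ln^2n}{\pi^2\varepsilon^2}.$$
Since $D\ge d'(\ell-1)$ and $(s/3)\alpha^2=4s^3/27$, the claim follows. ∎
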